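# Expressing Expectation by Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

When uncertainty is represented by a set of probability measures, Halpern and Pucella's logic of expectation can say more than the logic of likelihood. We ask which expectation formulas can nevertheless be rewritten as likelihood formulas, and which pairs of them can be told apart by a likelihood formula. For formulas with integer coefficients, we show that the first problem is $\Pi_3^p$-complete and the second is 2EXPTIME-complete, although satisfiability in both logics is only NP-complete. When an equivalent likelihood formula exists, exponential size suffices and is sometimes necessary. When a separating likelihood formula exists, doubly exponential size suffices and is sometimes necessary.

## 1 INTRODUCTION

A set of probability measures assigns a lower probability to each event and a lower expectation to each gamble. The lower probabilities do not in general determine the lower expectations [Walley 1991].

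Halpern and Pucella [2002b; 2007] (HP below) turned this fact into a comparison of two logics: their expectation logic $\mathcal L^E$, and the likelihood logic $\mathcal L^{QU}$ of Fagin, Halpern, and Megiddo [1990]. For probability measures, belief functions, and possibility measures, every formula of $\mathcal L^E$ translates into $\mathcal L^{QU}$. For sets of measures, $e(p+q)>1/2$ has no translation. Yet the similar formula $e(p+q)>0$ does have one, namely $\ell(p\vee q)>0$. So which formulas really need expectation?

There are two versions of the question. Call $f\in\mathcal L^E$ *definable* if it is equivalent, over sets of measures, to a formula of $\mathcal L^{QU}$. Call $f$ and $g$ *separable* if some $h\in\mathcal L^{QU}$ is implied by $f$ and inconsistent with $g$. Definability is the case $g=\neg f$. Separability also has a direct reading: two agents whose assessments satisfy $f$ and $g$, respectively, must disagree about the lower probability of some event.

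Under the other three semantics, HP's results make definability trivial and separability coNP-complete. For sets of measures, with integer coefficients written in binary, we prove the following.

| | Complexity | Worst-case size of the smallest likelihood formula |
|---|---|---|
| Definability | $\Pi_3^p$-complete | $2^{N^{\Theta(1)}}$ |
| Separability | 2EXPTIME-complete | $2^{2^{N^{\Theta(1)}}}$ |

Here $N$ is the input length. In particular, separability is provably harder than both definability and satisfiability. The gap arises because a definable formula depends only on events with short descriptions. Separation may involve arbitrary events, and one event can hold the whole tape of an exponential-space machine.

We know of no earlier study of either problem for these logics. Škulj [2019] considers a related numerical question, bounding the distance between lower expectations that agree on a given collection of gambles. Definability and separability have been studied extensively for modal logics; see [Kurucz, Wolter, and Zakharyaschev 2025]. We take the pairing of the two problems from that literature, where Jung and Kołodziejski [2025] also find cases in which separability is the harder one. Our methods come from linear programming.

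Section 2 reviews the logics and gives a semantic test for separability. Section 3 characterizes definability. Section 4 shows how a pair of expectation formulas can encode a computation. The size bounds are proved in Section 5, and the complexity bounds in Section 6.

## 2 LOWER EXPECTATION AND LOWER PROBABILITY

### 2.1 THE LOGICS

A *propositional gamble* $\gamma$ is an integer linear combination of propositional formulas, each read as an indicator function. Formulas of $\mathcal L^E$ are Boolean combinations of inequalities $a_1e(\gamma_1)+\cdots+a_ke(\gamma_k)\ge b$ with integer coefficients. Rational coefficients are abbreviations. For propositional $\varphi$ we write $\ell(\varphi)$ for $e(\varphi)$, and $\mathcal L^{QU}$ is the fragment that uses only such terms. The length of $f$ is $|f|$.

Let $W$ be the set of truth assignments to the propositions in the input. Other propositions are of no use in a separating formula, since they can be replaced by *false*. Let $\Delta$ be the set of probability measures on $W$. We write $\mu(X)=\sum_w\mu(w)X(w)$ for a gamble $X:W\to\mathbb R$, and $1_U$ for the indicator of an event $U\subseteq W$.

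The term $e(\gamma)$ denotes the infimum of $\mu(\gamma)$ over a set of measures. Taking the closure of the set changes no infimum, so we define a *model* to be a nonempty compact set $\mathcal P\subseteq\Delta$. Put
$$\mathcal P_*(U)=\min_{\mu\in\mathcal P}\mu(U),\qquad \operatorname{core}(\mathcal P)=\{\mu\in\Delta:\mu(U)\ge\mathcal P_*(U)\text{ for all }U\}.$$
Write $\mathcal P\sim\mathcal P'$ if $\mathcal P_*=\mathcal P'_*$. Clearly $\mathcal P\sim\operatorname{core}(\mathcal P)$.

In constructions we describe the worlds directly. They are coded as truth assignments, and each formula tacitly says that the set of codes has lower probability 1.

We use standard facts about polyhedra from [Schrijver 1986], including duality in the following form.

**Dual.** Suppose that $K=\{\mu\in\Delta:\mu(X_i)\ge t_i,\ i=1,\dots,m\}$ is nonempty. For every gamble $X$ there is a gamble $Y=c+\sum_i\lambda_iX_i$ such that $Y\le X$, with equality on the support of each $\mu$ that minimizes $\mu(X)$ over $K$.

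### 2.2 MODELS WITH THE SAME LOWER PROBABILITY

The first result uses a linear system with one measure per term, as in [Halpern and Pucella 2002a].

**Proposition 2.1:** *Formulas $f$ and $g$ are separable iff there are no models $\mathcal P\models f$ and $\mathcal P'\models g$ with $\mathcal P\sim\mathcal P'$. In time $2^{2^{O(|f|+|g|)}}$, one can decide whether this is so and, if it is, construct a separating formula.*

**Proof:** The condition is clearly necessary. Suppose first that $f$ and $g$ are conjunctions of weak and strict inequalities. For each $Y$ that is either a gamble of $f$ or the indicator of an event, introduce an unknown number $v_Y$ and an unknown measure $\mu_Y$. Require $\mu_{Y'}(Y)\ge v_Y=\mu_Y(Y)$ for all $Y,Y'$, and require the numbers $v_Y$ to satisfy $f$. The vectors $(v_{1_U})_U$ occurring in solutions are exactly the lower probabilities of models of $f$.

Form the same system for $g$, sharing only the unknowns $v_{1_U}$. The joint system has doubly exponential size, and it is feasible iff the condition fails. If it is infeasible, Motzkin's transposition theorem gives a nonnegative combination of its inequalities that is contradictory. The unshared unknowns cancel within each half. Hence the half that comes from $f$ sums to a likelihood inequality that follows from $f$ and contradicts $g$. Linear programming finds it in time polynomial in the size of the system.

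In general, put $f$ and $g$ in disjunctive normal form, separate each pair of disjuncts $f_i,g_j$ by an inequality $h_{ij}$, and take $\bigvee_i\bigwedge_jh_{ij}$. ∎

We build models by perturbing a measure $\beta$. A *direction* at $\beta$ is a vector $d\in\mathbb R^W$ such that $d(W)=0$, and $d(w)\ge0$ whenever $\beta(w)=0$.

**Lemma 2.2:** *Let $G$ be a set of directions, and let $D_1,D_2$ be finite sets of directions containing $0$. There are models $\mathcal P_s=(\beta+\eta G_0)\cup(\beta+\varepsilon D_s)$ for $s=1,2$, with $G_0\subseteq G$ and $\eta,\varepsilon>0$, that give $U$ the same lower probability whenever*

(a) *$d(U)<0$ for some $d\in G$, or*

(b) *$\min_{d\in D_1}d(U)=\min_{d\in D_2}d(U)$.*

**Proof:** Let $G_0$ contain one witness for each event satisfying (a). Choose $\eta$ so that $\beta+\eta G_0\subseteq\Delta$. For sufficiently small $\varepsilon$, both sets are models, and for each event satisfying (a) both minima are attained in the common part. The claim for (b) is immediate. ∎

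## 3 CHARACTERIZING DEFINABILITY

Fix $f$, with gambles $X=(X_1,\dots,X_m)$. Fix also an integer $R\ge1$ of polynomial length that bounds their absolute values. In this section, "polynomial" means polynomial in $|f|$.

The *profile* of a model is $e(\mathcal P)=(\min_{\mu\in\mathcal P}\mu(X_i))_{i\le m}$. Let $C\subseteq[-R,R]^m$ be the set of profiles. The truth value of $f$ depends only on the profile $a$, and we denote it by $f(a)$. Put $K(t)=\{\mu\in\Delta:\mu(X)\ge t\}$. If $a\in C$, then $K(a)$ is the largest model with profile $a$.

### 3.1 SATURATED BOXES

A *box* is a nonempty set $B=\{\mu\in\Delta:\mu(X)\rhd t\}$, where $t\in[-R,R]^m$ and $\rhd$ specifies $\ge$ or $>$ in each coordinate. By compactness, a model $\mathcal P$ lies in $B$ iff $e(\mathcal P)\rhd t$. A box is *saturated* if it contains the core of every model that it contains.

**Lemma 3.1:** *If $f$ is definable, $a,b\in C$, and $f(a)\ne f(b)$, then some saturated box contains exactly one of $K(a)$ and $K(b)$.*

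**Proof:** Let $\approx$ be the equivalence relation on $C$ generated by the pairs $(e(\mathcal P),e(\mathcal P'))$ with $\mathcal P\sim\mathcal P'$. Then $f$ is constant on each class.

The profile of a union of two models is the coordinatewise minimum $\wedge$ of their profiles, and union with a fixed model preserves $\sim$. So $a\approx a'$ implies $a\wedge c\approx a'\wedge c$ for every $c\in C$. In particular, each class is closed under $\wedge$.

Let $t_i=\inf\{a'_i:a'\approx a\}$, and take $\rhd_i$ to be $\ge$ exactly when the infimum is attained. Call the resulting box $B_a$. By closure under $\wedge$,
$$\mathcal P\subseteq B_a\quad\text{iff}\quad e(\mathcal P)\ge a'\text{ for some }a'\approx a.$$
In that case $\operatorname{core}(\mathcal P)\subseteq\operatorname{core}(K(a'))$, and the profile of the latter is in the class of $a$. Thus $B_a$ is saturated, and it contains $K(a)$.

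If $K(b)\subseteq B_a$, then $b\ge a'$ for some $a'\approx a$, so $a\wedge b\approx a'\wedge b=a'\approx a$. Symmetrically, $K(a)\subseteq B_b$ implies $a\wedge b\approx b$. Since $a\not\approx b$, one of these two inclusions fails. ∎

Given a box $B$ with thresholds $t$, write $K=K(t)$. The *basic faces* of $K$ are $K$ itself and the nonempty sets $\{\mu\in K:\mu(X_i)=t_i\}$. Among those arising from strict coordinates $i$, call the maximal ones *missing*. Thus $B$ is $K$ with its missing faces removed. For an event $U$, let $F_U$ be the face of $K$ on which $\mu(U)$ is least.

**Lemma 3.2:** *If $B$ is saturated, then $K=\operatorname{core}(K)$, and every missing face has the form $F_U$.*

**Proof:** Fix $\nu\in B$. For $0<\theta<1$, the model $\theta K+(1-\theta)\nu$ lies in $B$. Its core contains $\theta\mu+(1-\theta)\nu$ for every $\mu\in\operatorname{core}(K)$. Letting $\theta\to1$ shows that $B$ is dense in $K$ and that $\operatorname{core}(K)=K$.

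Let $\mu$ be in the relative interior of a missing face $F$. Some event $U$ satisfies $\nu(U)>\mu(U)$ for all $\nu\in B$. Otherwise, choosing one counterexample for each $U$ would give a model inside $B$ whose core contains $\mu\notin B$. By density, $\mu\in F_U$. Hence $F\subseteq F_U$ and $F_U\cap B=\emptyset$. A relative interior point of $F_U$ therefore lies in a missing face $F'$, so $F\subseteq F_U\subseteq F'$. Maximality gives $F=F_U$. ∎

**Lemma 3.3:** *Every saturated box can be written as $\{\mu\in\Delta:\mu(\varphi)\rhd's\}$, where $\varphi$ is a list of at most $4m+1$ propositional formulas of polynomial size and the entries of $s$ lie in $[0,1]$.*

**Proof:** For a face $F$, let $W_F$ be the union of the supports of its members. Work in the affine space of vectors that are supported on $W_K$ and sum to 1. There $K$ is defined by its $m$ inequalities and by $\mu(w)\ge0$ for $w\in W_K$. None of the latter is tight throughout $K$. So $K$ has codimension at most $m$, and each facet is either basic or given by nonnegativity.

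Since $K=\operatorname{core}(K)$, the inequalities $\mu(U)\ge K_*(U)$ also define $K$. Those that are tight throughout $K$ therefore determine its affine hull, and every facet is some $F_U$. Consequently, $B$ is defined within $\Delta$ by:

- the inequality $\mu(W_K)\ge1$;
- at most $m$ equations $\mu(U)=K_*(U)$ with $F_U=K$, each expressed by lower bounds on $U$ and its complement;
- one inequality $\mu(U)\ge K_*(U)$ for each basic facet $F_U$;
- one inequality $\mu(U)>K_*(U)$ for each missing face $F_U$.

In the last three items, $F=F_U$ is basic. Replace $U$ by $U'=U\cup(W\setminus W_F)$. This changes neither the minimum nor the minimizing face, and if $F=K$ it changes nothing on $W_K$. So the description remains correct.

Call a set $\{w:Y(w)>0\}$ with $Y=c+\sum_i\lambda_iX_i$ a *threshold set*. Applying **Dual** to $F$ and the gamble $-1_{W\setminus W_F}$ shows that $W\setminus W_F$ is a threshold set for every basic face $F$. Applying it to $K$ and $1_U$ gives a $Y$ that equals $1_U$ on $W_F$. Hence $U'=\{Y>0\}\cup(W\setminus W_F)$ is a union of two threshold sets.

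It remains to show that a threshold set has a short formula. After scaling, $(c,\lambda)$ satisfies $Y(w)\ge1$ on the set and $Y(w)\le0$ off it. This system has $m+1$ unknowns and coefficients of polynomial length, so it has a solution of polynomial length [Schrijver 1986, Theorem 10.1]. After clearing denominators, membership is the sign of a sum of polynomially many integers, each switched on by a propositional formula of $f$. Iterated addition has circuits of logarithmic depth [Vollmer 1999], and hence formulas of polynomial size. ∎

### 3.2 CERTIFICATES

A *pattern* $\tau$ consists of $\rhd$, $\rhd'$, and a list $\varphi$ within the bounds of Lemma 3.3. There are exponentially many patterns. Let $\Gamma_\tau$ be the set of pairs $(t,s)$, with entries in $[-R,R]$, such that every $\mu\in\Delta$ satisfies
$$\mu(X)\rhd t\iff\mu(\varphi)\rhd's.$$
For such a pair we call $(\tau,t,s)$ a *certificate*. By compactness, every model then satisfies
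$$e(\mathcal P)\rhd t\iff\mathcal P_*(\varphi)\rhd's.\tag{1}$$
A triple $(\tau,t,s)$ *distinguishes* $a$ and $b$ if exactly one of $a\rhd t$ and $b\rhd t$ holds.

**Theorem 3.4:** *The formula $f$ is definable iff all $a,b\in C$ with $f(a)\ne f(b)$ are distinguished by a certificate.*

**Proof:** Necessity follows from Lemmas 3.1 and 3.3. Conversely, by (1), no certificate distinguishes the profiles of models $\mathcal P\sim\mathcal P'$. Now apply Proposition 2.1 to $f$ and $\neg f$. ∎

To control the real numbers in this criterion, we use the test-point method of Ferrante and Rackoff [1975]; see also [Sontag 1985]. Call a Boolean combination of linear inequalities *tame* if it has length $2^{\mathrm{poly}(|f|)}$ and integer coefficients of polynomial length. It may have exponentially many variables. We nest applications of the next lemma only to a constant depth, so all the polynomials remain fixed.

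**Lemma 3.5:** *Let $\theta(x,y)$ be tame, where $x$ consists of polynomially many variables ranging over $[-R,R]$. Then $\exists x\,\theta$ is equivalent to a tame formula. If it holds at a rational tuple $y$ of polynomial length, it has a rational witness of polynomial length.*

**Proof:** Let $x$ have $k$ coordinates, and include the bounds on $x$ in $\theta$. For fixed $y$, the hyperplanes of $\theta$ partition the cube into relatively open polytopes, on each of which $\theta$ is constant. Each contains the average of at most $k+1$ vertices of its closure, and each vertex solves $k$ independent hyperplane equations.

There are exponentially many ways to choose these equations. By Cramer's rule, choice $j$ gives an affine map $x_j(y)$ whose coefficients have numerators and a common denominator of polynomial length. Thus $\exists x\,\theta$ is equivalent to $\bigvee_j\theta(x_j(y),y)$, and both claims follow. ∎

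Consider polynomially many gambles whose values are integers of polynomial length. The image of $\Delta$ under them is a polytope defined by inequalities of polynomial length [Schrijver 1986, Theorem 10.2], so it has a tame description. By Lemma 3.5, so does each $\Gamma_\tau$. So does $C$, because $a\in C$ iff for each $i$ some $\mu$ satisfies $\mu(X)\ge a$ and $\mu(X_i)=a_i$.

## 4 ENCODING COMPUTATIONS

If $\mathcal P_1\sim\mathcal P_2$, then a lower bound for an event that is proved in one model can be used in the other. We arrange for each such exchange to carry out one step of a computation. Encoding gates by linear inequalities is familiar from [Dobkin, Lipton, and Reiss 1979]. Here a single inequality has to serve for doubly exponentially many gates.

### 4.1 PROGRAMS

Let $Z=\{0,1\}^n$. A *program* attaches an instruction to each of finitely many labels. A *position* is a triple $(q,a,V)$, where $q$ is a label, $a\in Z$ is an address, and $V\subseteq Z$ is the memory. Its successors are as follows.

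| Instruction at $q$ | Successors of $(q,a,V)$ |
|---|---|
| accept, reject | none |
| and$(r,r')$, or$(r,r')$ | $(r,a,V)$ and $(r',a,V)$ |
| flip$(z,r)$ | $(r,a\oplus z,V)$ |
| if$(j,r_0,r_1)$ | $(r_{a_j},a,V)$ |
| put$(r)$ | $(r,a,V\cup\{a\})$ |
| take$(r)$ | $(r,a,V\setminus\{a\})$ if $a\in V$; otherwise none |

The *height* of a position is the length of the longest path from it. We consider only positions of finite height. Shrinking $V$ cannot increase the height, since every path from the smaller memory can be copied from the larger one.

A leaf is *accepted* iff its instruction is accept. An or-position is accepted iff some successor is, and any other nonleaf is accepted iff all its successors are. The remaining positions are *rejected*. The initial position is $p_0=(q_0,0^n,\emptyset)$.

**Lemma 4.1:** *Fix an alternating Turing machine. Given $k$, and an input on which every path halts and uses at most $2^k$ cells, we can construct a program whose initial position has finite height and is accepted iff the machine accepts. The construction takes time polynomial in $k$ and the input length, and $n=k+O(1)$.*

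**Proof:** An address consists of a cell number and a tape symbol, and $V$ holds the pairs (cell, contents). Polynomially many if and flip instructions suffice to increment or decrement the cell number, compare it with a constant, or set a field to a constant. An initial loop uses put to write the tape.

To read a cell, use or to guess its symbol, set the symbol field accordingly, and execute take. A wrong guess ends in a rejected leaf. After the correct guess, branch with and/or over the machine's transitions, put the new symbol, and move the head. The labels record the machine's state. ∎

We route every jump through a fresh instruction flip$(0^n,\cdot)$. Assign the original labels to *side 1* and the new ones to *side 2*. Then every jump changes sides, the targets of each instruction are distinct, and put and take occur only on side 1.

### 4.2 THE FORMULAS

The *registers* are the labels together with two extra symbols $\mathsf P$ and $\mathsf T$, both on side 2. The worlds are the elements of $Z$ together with the following *base worlds*: $o$ and $c$, and for each register $k$, the worlds $w_{k,i,b}$ ($1\le i\le n$, $b\in\{0,1\}$) and $c_{k,i}$ ($0<i<n$). Let $\beta$ be uniform on the base worlds.

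For a direction $d$ at $\beta$, let $x\ge0$ be its restriction to $Z$, and define
$$y_k(i,b)=d(w_{k,i,b})+\zeta_{k,i-1}-\zeta_{k,i},$$
where $\zeta_{k,0}=d(c)$, $\zeta_{k,n}=0$, and $\zeta_{k,i}=2d(c_{k,i})$ otherwise. Every pair $(x,y)$ with $x\ge0$ comes from a direction: set $d(c)=d(c_{k,i})=0$ and balance the total at $o$.

For a vector $v$ indexed by the pairs $(i,b)$, write $v[a]=\sum_iv(i,a_i)$. Define the event
$$U_{k,a,V}=\{c\}\cup\{w_{k,i,a_i}:1\le i\le n\}\cup V.$$
The sum $y_k[a]$ telescopes, so
$$d(U_{k,a,V})=y_k[a]+x(V).\tag{2}$$
In particular, each position $p$ has an event $U_p$.

Let $\iota$ be the vector with all entries $1/n$. Let $\delta_z(i,b)$ be 1 if $b\ne z_i$ and 0 otherwise, and put $u_z=\delta_z-\iota$. If $\rho$ denotes Hamming distance, then
$$\iota[a]=1,\qquad\delta_z[a]=\rho(a,z),\qquad u_z[a]=\rho(a,z)-1.$$

Each register has constraints, read coordinatewise. For the two extra registers they are
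$$y_{\mathsf P}\ge-\frac1n\sum_zx(z)\delta_z,\qquad y_{\mathsf T}\ge\sum_zx(z)u_z.\tag{3}$$
For a label $q$ they depend on the instruction.

| Instruction at $q$ | Constraints |
|---|---|
| accept | $y_q\ge0$ |
| reject | none |
| and$(r,r')$ | $3y_q\ge y_r+y_{r'}$ |
| or$(r,r')$ | $3y_q\ge y_r$ and $3y_q\ge y_{r'}$ |
| flip$(z,r)$ | $3y_q(i,b)\ge y_r(i,b\oplus z_i)$ for all $i,b$ |
| if$(j,r_0,r_1)$ | for $b=0,1$: $3y_q\ge y_{r_b}$, except at coordinate $(j,1-b)$ |
| put$(r)$ | $3y_q\ge y_r+y_{\mathsf P}+x(Z)\iota$ |
| take$(r)$ | $3y_q\ge y_r+3y_{\mathsf T}$ |

Let $\Sigma_s$ consist of the constraints of the registers on side $s$. In $\Sigma_s$, these registers occur only on the left. So the constraints of any one of them can be met by making its entries large, without affecting the other constraints of $\Sigma_s$.

Each scalar constraint has the form $d(\gamma)\ge0$. Here $\gamma$ combines a bounded number of indicators of base worlds, of $Z$, and of sets $\{z\in Z:z_i\ne b\}$. Let $g_s$ be the conjunction of the inequalities $e(\gamma)\ge\beta(\gamma)$ for the constraints in $\Sigma_s$. Its size is polynomial in $n$ and the number of labels, and $\mathcal P\models g_s$ iff $\mu-\beta$ solves $\Sigma_s$ for all $\mu\in\mathcal P$.

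**Lemma 4.2:** *Suppose that $\mathcal P_1\models g_1$, $\mathcal P_2\models g_2$, and $\mathcal P_1\sim\mathcal P_2$. Then both models satisfy $\ell(U_p)\ge\beta(U_p)$ for every accepted position $p$.*

**Proof:** Call $U$ *safe* if $d(U)\ge0$ for all $d\in\mathcal P_s-\beta$. Since $\mathcal P_1\sim\mathcal P_2$, this does not depend on $s$. By (2) and (3), applied in $\mathcal P_2$, the events $U_{\mathsf P,a,Z\setminus\{a\}}$ and $U_{\mathsf T,a,\{a\}}$ are safe. Hence in both models
$$y_{\mathsf P}[a]+x(Z)\ge x(a),\qquad y_{\mathsf T}[a]\ge-x(a).\tag{4}$$

We show by induction on height that $U_p$ is safe for each accepted $p=(q,a,V)$. Work in the model on the side of $q$, and sum the constraints of $q$ over the coordinates $(i,a_i)$. For accept, this gives $d(U_p)\ge0$. For and, or, flip, and if, it shows, using $x\ge0$, that $3d(U_p)$ is at least a sum of terms $d(U_{p'})$ for accepted successors $p'$. For put, (4) gives
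$$3d(U_p)\ge y_r[a]+x(a)+3x(V)\ge y_r[a]+x(V\cup\{a\}).$$
For take, acceptance implies $a\in V$, and (4) gives
$$3d(U_p)\ge y_r[a]-3x(a)+3x(V)\ge y_r[a]+x(V\setminus\{a\}).$$
In every case, the right-hand side is nonnegative by induction. ∎

### 4.3 CONSTRUCTING THE MODELS

For the converse, we must make two models agree on all events, including those that encode nothing. Let $G$ be the set of directions that solve both systems. Call $U$ *free* if $d(U)<0$ for some $d\in G$. Lemma 2.2 takes care of the free events, and the others have a restricted form.

**Lemma 4.3:** *An event that is not free is $W$, a subset of $Z$, or some $U_{k,a,V}$. In the last case, $a\in V$ if $k=\mathsf T$, and $V\supseteq Z\setminus\{a\}$ if $k=\mathsf P$.*

**Proof:** Let $U$ be nonfree, and let $U'$ be whichever of $U$ and its complement omits $o$. The set $G$ contains the linear space of directions with $x=0$ and $y=0$, so $d(U')$ vanishes on that space. Hence $d(U')$ is a linear combination of the coordinates of $x$ and $y$, as a form in the independent variables $d(w)$, $w\ne o$.

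Let $\lambda_{k,i,b}$ be the coefficient of $y_k(i,b)$, and put $\sigma_{k,i}=\lambda_{k,i,0}+\lambda_{k,i,1}$. Comparing coefficients at $w_{k,i,b}$, at $c_{k,i}$, and at $c$ shows that the numbers
$$\lambda_{k,i,b},\qquad2(\sigma_{k,i+1}-\sigma_{k,i}),\qquad\sum_k\sigma_{k,1}$$
all lie in $\{0,1\}$. Thus $\sigma_{k,i}$ is independent of $i$. It equals 1 for at most one $k$, and is 0 for the rest. So $U'$ is a subset of $Z$ or some $U_{k,a,V}$.

Any $x\ge0$, $y_{\mathsf P}$, and $y_{\mathsf T}$ satisfying (3) extend to a member of $G$: set $y_q=H\iota$ for all labels $q$, with $H$ large. In particular, some member of $G$ has all entries of $x$ and $y$ positive. So the complement of $U'$ is free unless $U'=\emptyset$, which shows that $U=U'$ or $U=W$.

Finally, for $z\notin V$, take $x=1_{\{z\}}$ with equality in (3). Then $d(U_{\mathsf T,z,V})=-1$ and $d(U_{\mathsf P,a,V})=-\rho(a,z)/n$. This proves the last assertion. ∎

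Let $\mathcal R$ be a set of positions of finite height. A position is *justified* if it belongs to $\mathcal R$ and is one of the following:

- a rejected leaf;
- an or-position with both successors in $\mathcal R$;
- a position of another kind with a successor in $\mathcal R$.

An event $U_{q,a,V'}$ is *exceptional* if $(q,a,V')$ is not justified and $V'\subseteq V$ for some unjustified $(q,a,V)\in\mathcal R$.

**Lemma 4.4:** *There are models $\mathcal P_1\models g_1$ and $\mathcal P_2\models g_2$ that agree on the lower probability of every nonexceptional event, and that satisfy $\ell(U_p)<\beta(U_p)$ for every justified $p$.*

**Proof:** For each justified $p=(q,a,V)$, let $t=t_p=3^{-\mathrm{height}(p)}$. We define a direction $d_p$ that solves the system on the side of $q$.

Choose successors in $\mathcal R$ that justify $p$: both for or, none for a leaf, and one otherwise. Let $V^+$ be their memory, with $V^+=V$ for a leaf. Set
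$$x=3t\,1_{Z\setminus V^+},\qquad y_r=3t\,u_{a^+}\ \text{ for each chosen successor }(r,a^+,V^+).$$
Make the following further assignments.

| Instruction | $y_q$ | Other register |
|---|---|---|
| reject, and, or, flip | $tu_a$ | |
| if$(j,r_0,r_1)$ | $tu_a$ | $y_{r_{1-a_j}}=3t(u_a+1_{\{(j,a_j)\}})$ |
| put | $tu_a+x(Z)\delta_a/3$ | $y_{\mathsf P}=x(Z)u_a$ |
| take, $a\in V$ | $4tu_a$ | $y_{\mathsf T}=3tu_a$ |
| take, $a\notin V$ | $tu_a$ | $y_{\mathsf T}=tu_a$ |

Set the remaining registers on the side opposite to $q$ to 0. The constraints of $q$ now hold with equality. Give the remaining registers on the side of $q$ large positive entries, so that their constraints hold too.

We claim that $d_p$ has two properties.

(i) $d_p(U_{q,a,V'})\le-t_p$ for all $V'\subseteq V$.

(ii) If $k\ne q$, the event $U=U_{k,a',V'}$ is nonfree, and $d_p(U)<0$, then $(k,a',V^+)$ is a chosen successor, $V'\subseteq V^+$, and $d_p(U)=-3t_p$.

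For (i), we have $y_q[a]=-t$ and $x(V')=0$, except in a successful take, where $y_q[a]=-4t$ and $x(V')\le3t$.

For (ii), the register of a chosen successor gives the value
$$3t\bigl(\rho(a',a^+)-1+|V'\setminus V^+|\bigr),$$
as required. It remains to check that the registers in the last column give no negative value on a nonfree event. For the unused branch of if, $y_k[a']\ge0$ for every $a'$. For $\mathsf P$ and $\mathsf T$, only $a'=a$ could give a negative value, and we use Lemma 4.3. For $\mathsf P$, we have $V'\supseteq Z\setminus\{a\}$ and $x(a)=0$, so the value is 0. For $\mathsf T$, we have $a\in V'$ and $x(a)=3t$, so the value is nonnegative.

Next define a companion $d'_p$ with the same $x$ and $y_q$. Set its other registers on the side of $q$ to 0, and give those on the opposite side large positive entries. Then $d'_p$ solves the opposite system. It agrees with $d_p$ on all events $U_{q,a',V'}$, and it is nonnegative on all events $U_{k,a',V'}$ with $k\ne q$.

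Let $D_s$ consist of 0 and, for each justified $p$, whichever of $d_p$ and $d'_p$ was constructed for $\Sigma_s$. Apply Lemma 2.2. Since the constraints are homogeneous, $\mathcal P_s\models g_s$. The strict inequalities follow from (i).

The models agree on free events, and also on $W$ and on subsets of $Z$, where both minima in Lemma 2.2(b) are 0. So let $U=U_{k,a',V'}$ be neither free nor exceptional, and put
$$M=\min\bigl(\{0\}\cup\{d_p(U):p\text{ is justified and has label }k\}\bigr).$$
Both $D_1$ and $D_2$ attain $M$. A smaller value could come only from some $d_p$ whose label is not $k$. By (ii), that value is $-3t_p$, and $p$ has a successor $(k,a',V^+)\in\mathcal R$ with $V'\subseteq V^+$.

Since $U$ is not exceptional, either this successor or $(k,a',V')$ is justified. Both have smaller height than $p$, so (i) gives $M\le-3t_p$. Hence both minima equal $M$, and the models agree on $U$. ∎

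**Theorem 4.5:** *If $p_0$ has finite height, then $g_1\wedge\ell(U_{p_0})<\beta(U_{p_0})$ and $g_2$ are separable iff $p_0$ is accepted.*

**Proof:** Use Proposition 2.1. If $p_0$ is accepted, apply Lemma 4.2. Otherwise, apply Lemma 4.4 to the set of all rejected positions. All of them are justified, so no event is exceptional. ∎

## 5 THE SIZE OF TRANSLATIONS

We can now determine the cost of doing without expectation, in the cases where that is possible.

**Theorem 5.1:** *Every definable $f$ is equivalent to a formula of $\mathcal L^{QU}$ of size $2^{|f|^{O(1)}}$. There are definable formulas of size polynomial in $n$ for which every such equivalent has at least $2^n$ likelihood terms.*

**Proof:** In the notation of Section 3, consider the statement
$$\exists b\in C\ \Bigl[f(b)\wedge\bigwedge_\tau\forall(t,s)\in\Gamma_\tau\ \bigl(b\rhd t\iff\ell(\varphi)\rhd's\bigr)\Bigr].$$
By (1), it says that no certificate distinguishes the profile of the model from some profile satisfying $f$. By Theorem 3.4, it is equivalent to $f$. Treating the terms $\ell(\varphi)$ as free variables, Lemma 3.5 gives a tame equivalent. This proves the upper bound.

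For the lower bound, take worlds $o$, $o'$, and $(i,0),(i,1),(i,*)$ for $1\le i\le n$, and let $\beta$ be uniform. Put
$$A_{i,b}=\{(i,b),(i,*)\},\qquad X=1_{\{o'\}}-\sum_i1_{\{(i,*)\}}.$$
Let $f$ say that $e(X)\ge\beta(X)$, and that for each $i$ there is a $b$ such that all measures give $A_{i,b}$ probability $\beta(A_{i,b})$. For $a\in\{0,1\}^n$, the gamble $X+\sum_i1_{A_{i,a_i}}$ is the indicator of an event $U_a$. When the choices of $b$ are given by $a$, the first conjunct amounts to $\ell(U_a)\ge\beta(U_a)$. So $f$ is definable.

Fix $a$, and let $G$ be the linear space of directions that vanish on $X$ and on every $A_{i,a_i}$. Let $D_1=\{0\}$ and $D_2=\{0,1_{\{o\}}-1_{\{o'\}}\}$. Lemma 2.2 gives a model of $f$ and a model of $\neg f$. If they disagree on $U$, then $o\notin U$, $o'\in U$, and
$$1_U=c+\theta X+\sum_i\lambda_i1_{A_{i,a_i}}$$
for some coefficients. Evaluating at $o$ and $o'$ gives $c=0$ and $\theta=1$. Evaluating at $(i,a_i)$ and $(i,*)$ then gives $\lambda_i=1$. Thus $U=U_a$, and an equivalent likelihood formula must mention each of the $2^n$ events $U_a$. ∎

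**Theorem 5.2:** *Every separable pair $f,g$ has a separating formula of size $2^{2^{O(|f|+|g|)}}$. There are separable pairs of size polynomial in $k$ for which every separating formula has at least $2^{2^k}$ likelihood terms.*

**Proof:** The upper bound is in Proposition 2.1. For the lower bound, use the routines of Lemma 4.1 to program a binary counter on $2^k$ cells. The program first writes zeros. From a label $q^*$ and address $0^n$, it then reads and rewrites every cell in turn, adding 1 to the stored number. It accepts on overflow, and otherwise returns to $q^*$ with address $0^n$.

The program has no and instructions, and it has a unique accepting path. This path visits $2^{2^k}$ distinct positions $p^{(j)}=(q^*,0^n,V_j)$. The two formulas of Theorem 4.5 are separable.

Fix $j$. Let $\mathcal R$ consist of all rejected positions, together with the accepting path from $p_0$ through $p^{(j)}$. Every branch off this path is rejected, so all members of $\mathcal R$ other than $p^{(j)}$ are justified. If $V'\subsetneq V_j$, then $(q^*,0^n,V')$ is rejected, since the sweep reaches a cell with no symbol. Thus only $U_{p^{(j)}}$ can be exceptional.

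Lemma 4.4 gives models of the two formulas that agree on every other event. A separating formula must therefore mention $U_{p^{(j)}}$, for each $j$. ∎

## 6 DECISION PROCEDURES

For the first upper bound we use the theorem of HP that satisfiability in $\mathcal L^E$ is in NP, both for single measures and for sets of measures [2002b, Theorem 7.1].

**Theorem 6.1:** *Definability is $\Pi_3^p$-complete. Hardness holds even for formulas $h\wedge e(\varphi_1+\varphi_2+\varphi_3)>r$, where $h\in\mathcal L^{QU}$ and $r$ is rational.*

**Proof:** *Upper bound.* By Theorem 3.4, $f$ is undefinable iff there are $a,b\in C$ with $f(a)\ne f(b)$ that no certificate distinguishes. By Lemma 3.5, this condition on $(a,b)$ is tame, so we may take $a$ and $b$ to have polynomial length. By the same lemma, if a certificate distinguishes such a pair, then one of polynomial length does.

Membership of $a$ in $C$ is the satisfiability of $\bigwedge_ie(X_i)=a_i$. Nonmembership of $(t,s)$ in $\Gamma_\tau$ is a satisfiability question for a single measure. Both are in NP. To verify undefinability, guess $a$ and $b$ with witnesses of membership in $C$, and check that $f(a)\ne f(b)$. Then check, for all triples $(\tau,t,s)$ of polynomial length that distinguish them, that $(t,s)\notin\Gamma_\tau$. This is a $\Sigma_3^p$ procedure.

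*Lower bound.* We reduce from the truth of $\forall u\,\exists v\,\forall z\,\psi(u,v,z)$ for propositional $\psi$ [Stockmeyer 1976]. Let $v$ have $n$ bits. We use events $A_1$, $A_2$, and $E_{ijb}$, for $1\le i\le n$, $j\in\{1,2\}$, and $b\in\{0,1\}$.

For each $u$ there is a set $W_u$ of worlds, all tagged with $u$. It has one *base world* for each of the following types, where $i,j,j',b$ take all values and a type lists the events containing the world:
$$\emptyset,\quad\{A_1\},\quad\{A_2\},\quad\{A_1,E_{ijb}\},\quad\{A_1,E_{ij0},E_{ij'1}\},\quad\{A_1,A_2,E_{ij0},E_{ij1}\}.$$
It also has a *null world* $(u,v,z)$ whenever $\psi(u,v,z)$ is false. This world belongs to $A_1$, to $A_2$, and to the events $E_{ijb}$ with $b\ne v_i$. Let $Z$ be the set of all null worlds. All these events, and $\bigcup_uW_u$, have formulas of polynomial size.

Let $\beta_u$ be uniform on the base worlds of $W_u$. Let $K_u$ consist of the measures on $W_u$ with
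$$\mu(A_1)\ge\beta_u(A_1),\qquad\mu(A_2)\ge\beta_u(A_2),\qquad\mu(E_{ijb})=\beta_u(E_{ijb})\ \text{ for all }i,j,b.$$
The right-hand sides do not depend on $u$. So a likelihood formula $h$ of polynomial size says that the model lies in some $K_u$. It states these constraints, and says of each bit of $u$ that either it or its negation has lower probability 1.

Put $X=1_{A_1}+1_{A_2}+1_Z$ and $r=\beta_u(X)$, and let $f$ be $h\wedge e(X)>r$. Let $H_u$ be the face of $K_u$ on which $\mu(X)$ takes its minimum $r$. The models of $f$ are those contained in some $K_u\setminus H_u$.

Suppose that the quantified sentence is true. Given $u$, choose a witness $v$, and on $W_u$ put
$$Y=1_{A_1}+1_{A_2}-\sum_{i,j}1_{E_{ijv_i}}.\tag{5}$$
On base worlds, $Y$ is 0 or 1. On a null world $(u,v',z)$ it equals $2-2\rho(v,v')$, which is at most 0 because $v'\ne v$. Let $U$ consist of the null worlds of $W_u$ and the base worlds where $Y=1$. For $\mu\in K_u$ and $d=\mu-\beta_u$,
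$$d(U)=d(A_1)+d(A_2)+\sum_{w\in Z\cap W_u}\mu(w)(1-Y(w)).$$
This is nonnegative, and it vanishes exactly on $H_u$. So for models inside $K_u$, the inequality $e(X)>r$ is equivalent to $\ell(U)>\beta_u(U)$. Taking a disjunction over $u$ shows that $f$ is definable.

Conversely, suppose that $f$ is definable, and fix $u$. The core of a model of $f$ again satisfies $f$. Hence $K_u\setminus H_u$ is a saturated box over $W_u$, for the gambles $1_{A_1}$, $1_{A_2}$, $\pm1_{E_{ijb}}$, and $X$. By Lemma 3.2, $H_u=F_U$ for some event $U$. Since $\beta_u\in H_u$, **Dual** gives
$$Y=c+\alpha_11_{A_1}+\alpha_21_{A_2}+\sum_{i,j,b}\lambda_{ijb}1_{E_{ijb}}\le1_U$$
on $W_u$, with equality on the base worlds.

Moving a little mass of $\beta_u$ from type $\emptyset$ to type $\{A_1\}$ or $\{A_2\}$ stays in $K_u$ but leaves $H_u$, so it increases $\mu(U)$. Hence $c=0$ and $\alpha_1=\alpha_2=1$. The three remaining families of types now give, in order:

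- each $\lambda_{ijb}$ is 0 or $-1$;
- $\lambda_{ij0}$ and $\lambda_{ij'1}$ are not both $-1$;
- at least one of $\lambda_{ij0}$ and $\lambda_{ij1}$ is $-1$.

Thus $Y$ has the form (5) for some $v$. A null world $(u,v,z)$ would have $Y=2$, contrary to $Y\le1_U$. So $\psi(u,v,z)$ holds for all $z$. ∎

For separability, the algorithm of Proposition 2.1 is already in the right complexity class.

**Theorem 6.2:** *Separability is 2EXPTIME-complete. Hardness holds even when both formulas are conjunctions of bounds $e(\gamma)\ge r$, apart from a single conjunct of the form $\ell(\varphi)<r$.*

**Proof:** Membership is Proposition 2.1. Every language in 2EXPTIME is decided by an alternating machine that uses exponential space [Chandra, Kozen, and Stockmeyer 1981]. A step counter makes all its paths halt. Lemma 4.1 and Theorem 4.5 then give a polynomial-time reduction to formulas of the stated form. ∎

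Only one of the two exponentials is due to describing worlds by propositions.

**Corollary 6.3:** *If the worlds are listed explicitly and the gambles are given by tables of integers, then separability is EXPTIME-complete.*

**Proof:** The algorithm of Proposition 2.1 now takes singly exponential time. For hardness, apply Lemma 4.1 to alternating polynomial-space machines, which decide exactly the languages in EXPTIME [Chandra, Kozen, and Stockmeyer 1981]. Then $n$ is logarithmic in the input length, so all the worlds of Section 4.2 can be listed in polynomial time. ∎
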